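# Incremental grounding within a logarithmic factor of the best offline maintenance of search traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental grounder for answer set programming must decide what to retain from one shot to the next. Retained atoms need not be joined again when they return, but meanwhile they must be joined with every new atom. We show that this trade-off can be resolved online at a logarithmic loss. Our benchmark $\mathrm{OPT}$ is the least cost of a strategy that knows all future inputs and maintains one backtracking search trace per rule. A strategy may retain outdated branches, choose a join order at each partial match, share failures and suspend irrelevant rules. It pays for its input, for additions to its traces and for the rules passed to the solver. For every fixed safe, function-free disjunctive program without aggregates, we give an online grounder that produces an equivalent tailored program at each shot in total time $O(\mathrm{OPT}\log N)$. Here $N$ bounds the number of ground atoms, and dictionary operations have unit cost. Given $M$, a variant uses $O(M\log M)$ memory and is within a factor $O(\log M)$ of every strategy whose inputs and traces have size at most $M$. On some inputs the grounder is polynomially faster than every strategy that joins whole literals over a single set of retained atoms, even one that knows the future.

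## 1 Introduction

Stream reasoners and game-playing agents evaluate one logic program $P$ over a sequence of fact sets $F_1,\dots,F_n$. In Answer Set Programming (ASP), each evaluation, or *shot*, begins by instantiating $P$, and much of that work is repeated from shot to shot.

*Overgrounding* avoids the repetition by instantiating $P$ over all atoms seen so far (Calimeri et al. 2019). Ianni, Pacenza and Zangari (2020) added *tailoring*, which simplifies stored rules and undoes a simplification when its reason disappears. They asked how a ground program can be adapted to further inputs at small cost. They also named two problems for future work: discarding rules under a memory cap, and restarting after a cancelled shot.

Accumulating everything can cost more than it saves, so the resulting system was later equipped with forgetting (Calimeri et al. 2024a). Forgetting is controlled there by commands and annotations. Making it automatic, well timed and fine-grained is listed as a goal by Calimeri et al. (2024b).

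These problems share one difficulty: whether something is worth retaining depends on inputs that have not arrived. We ask how much a grounder has to lose by not knowing them. Our contributions, for safe function-free disjunctive programs without aggregates, are as follows.

*(i)* We define a class of *strategies*, which maintain a search trace for each rule. It includes grounding from scratch, overgrounding with a fixed join order, tailoring, arbitrary forgetting of atoms, and much finer policies. The least cost of a strategy on a given input sequence is denoted by $\mathrm{OPT}$.

*(ii)* We give an online grounder whose total running time is $O(\mathrm{OPT}\log N)$ for every fixed program and every input sequence, where $N$ bounds the number of ground atoms (Theorem 5.2). Recursion and unstratified negation are allowed. The bound includes all bookkeeping, with unit-cost dictionaries, whereas the strategy takes its decisions for free. Shots may be cancelled without rollback.

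*(iii)* We obtain a corresponding guarantee under a memory cap. With $O(M\log M)$ memory, the grounder is within a factor $O(\log M)$ of every strategy of size at most $M$ (Theorem 5.3).

*(iv)* We show that no policy for forgetting atoms can give such a guarantee if the trace joins whole literals over one set of retained atoms. For a single constraint, there are inputs on which every such strategy costs $\Omega(m^5)$, while our grounder takes time $O(m^4\log m)$ (Theorem 6.1).

After an overview and some preliminaries, we define strategies, present the grounder and compare it with classical strategies. We then discuss related work and conclude. The proofs are in the appendix.

## 2 Retaining and forgetting partial matches: an overview

Consider the constraint
$$r_0:\quad \leftarrow e_1(X,Y),\ e_2(Y,Z),\ e_3(X,Z).$$
A backtracking grounder may pick an $e_1$-atom, extend it by each matching $e_2$-atom, and look up the resulting $e_3$-atom. On $\Theta(m^2)$ facts it can visit $\Theta(m^3)$ partial matches without producing any rule. This search is what we would like to save in later shots.

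Suppose that the fact $e_2(b,c)$ disappears. If the grounder goes on treating it as possible, its return requires no search. However, every new atom $e_1(a,b)$ must be joined with it in the meantime. If the grounder forgets it, new atoms are cheap and the return is expensive.

Both choices can be bad on the same input. A long-lived atom $e_1(a,b)$ benefits from retaining $e_2(b,c)$, while an atom $e_1(a',b)$ that lasts for one shot benefits from forgetting it. The decision must therefore be made separately for each partial match. Yet the grounder cannot afford to visit every partial match at every shot.

We use two devices. The first is a family of *windows*. The atoms that can extend a partial match, here those of the form $e_2(b,Z)$, are kept in $O(\log N)$ lists. Each list contains all the current atoms, and the lists tolerate geometrically increasing numbers of outdated ones. Partial matches share these lists and scan all of them at the same speed. A partial match that has dealt with one entire list needs no attention until that list, or a search below it, changes.

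Scanning an outdated atom may start a very large and useless search. The second device limits such searches. A partial match relies on the search below it through a *link*, and one step of that search consumes one link. To obtain another step, the parent must create the link again, which consumes a link of its own. All work is thus paid for by steps at the root. We show that each root step can be followed, link by link, to an event for which any given strategy also pays.

## 3 Preliminaries

A program $P$ is a finite set of function-free rules
$$\alpha_1\mid\dots\mid\alpha_d\leftarrow l_1,\dots,l_k \qquad (d,k\ge 0),$$
where the $\alpha_j$ are atoms and each literal $l_p$ is an atom or its default negation. We write $H(r)$ and $B(r)$ for the head and body of a rule $r$. Rules are *safe*: every variable occurs in a positive body literal. A rule is *definite* if $d=1$ and it has no negative literal.

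We fix a finite set of constants and let $N\ge2$ be a known bound on the number of ground atoms. The set of ground instances of $P$ is $grnd(P)$. An answer set of a ground program $\Pi$ is a set $A$ of atoms that is a minimal model of the reduct $\Pi^A$ (Gelfond and Lifschitz 1991). We write $AS(P\cup F)$ for the answer sets of $grnd(P)\cup F$.

For shot $i$, the set $C_i$ of *certain* atoms is the least superset of $F_i$ closed under the definite rules of $P$. The set $T_i$ of *possible* atoms is the least superset of $F_i$ that contains $H(g)$ for every $g\in grnd(P)$ whose body is contained in
$$L_i=T_i\cup\{\mathit{not}\ a\mid a\notin C_i\}.$$
Such an instance $g$ is *relevant* at shot $i$. Note that $C_i\subseteq T_i$.

The *tailored program* $TG_i$ consists of the relevant instances, with the atoms of $C_i$ removed from their positive bodies. This applies the three simplification types of Ianni et al. (2020): deleting a rule with a false negative literal, deleting a rule with an underivable positive literal, and removing true positive literals.

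**Proposition 3.1.** $AS(TG_i\cup F_i)=AS(P\cup F_i)$.

An *online grounder* must output its program for shot $i$ before it sees $F_{i+1}$. Running times refer to a random access machine with unit-cost dictionary operations, which hashing provides in expectation. Memory is counted in words. Constants hidden by $O(\cdot)$ depend only on $P$.

## 4 Traces and strategies

Fix a rule $r$ with body $l_1,\dots,l_k$. A *task* consists of a partial substitution $\sigma$ and a set $U\subseteq\{1,\dots,k\}$ of body positions, and is of one of two kinds.

- A *match task* asks for all ways of extending $\sigma$ to match the literals indexed by $U$.
- A *failure task* asks for a proof that there is no such extension. Its substitution is always restricted to the variables of these literals, so that different partial matches can share it.

The *root* is the match task with the empty substitution and all positions. We consider only tasks reachable from the root by the following moves.

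**Definition 4.1** [*Moves*]. A task $(\sigma,U)$ has the following moves. Each move belongs to one task and has *branches*. Whether a branch is *live* depends on a set $L$ of ground literals.

1. $\mathit{split}(p,V)$, where $p\in U$ and $V$ is either the set of all variables of $l_p\sigma$ or a nonempty proper subset of it. If $l_p$ is negative, $l_p\sigma$ must be ground. There is one branch for each assignment $\theta$ of constants to $V$. It leads to the task $(\sigma\theta,U')$ of the same kind, where $U'=U\setminus\{p\}$ if $l_p\sigma\theta$ is ground and $U'=U$ otherwise. It is live if $L$ contains an instance of $l_p\sigma\theta$.
2. $\mathit{cut}(U')$, where $U'$ is any set of positions for a match task, and a proper subset of $U$ for a failure task. Its only branch is always live and leads to the failure task $(\sigma,U')$.
3. $\mathit{keep}$, for a match task with $U=\emptyset$. Its only branch is always live and leads to a *leaf*, which represents the ground rule $r\sigma$.

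A failure task with $U=\emptyset$ has no move. Tasks and leaves are called *nodes*.

**Definition 4.2** [*Trace*]. A trace for $L$ is a set $K$ of moves and branches such that:

1. the root has a move in $K$, and no task has more than one;
2. $K$ contains every live branch of each of its moves, and contains no branch of any other move;
3. every branch in $K$ leads to a leaf or to a task that has a move in $K$.

The nodes of $K$ are the tasks with a move in $K$ and the leaves to which its branches lead.

A trace may contain branches that are not live. This is how it expresses overgrounding. A trace for $L$ is also a trace for every subset of $L$.

**Proposition 4.1.** The branches form an acyclic graph, and none leads to the root. If $K$ is a trace for $L$, then every ground instance of $r$ whose body is contained in $L$ is represented by a leaf of $K$.

**Definition 4.3** [*Strategy*]. A strategy for $F_1,\dots,F_n$ chooses a trace for $L_i$ for every rule of $P$ and every shot $i$. Its cost at shot $i$ is
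$$\mathit{cost}_i=1+|F_i|+\mathit{new}_i+\mathit{leaves}_i .$$
Here $\mathit{leaves}_i$ is the number of leaves in the traces of shot $i$. The term $\mathit{new}_i$ counts their moves and branches that were absent from the trace of the same rule at shot $i-1$; at shot 1 all are new.

The *cost* of the strategy is $\sum_i \mathit{cost}_i$, and $\mathrm{OPT}$ is the least cost of a strategy. A strategy has *size* at most $M$ if, at each shot $i$, the number of its moves and branches plus $1+|F_i|$ is at most $M$.

A strategy may depend on the whole input sequence. It pays nothing for computing $L_i$, choosing moves, finding what must be updated, storing traces or deleting from them. The term $\mathit{leaves}_i$ accounts for passing the ground program to the solver.

**Example 4.1.** Fix an order of the body literals, with the positive ones first, and choose sets $S_i\supseteq L_i$. Split on whole literals in that order, take exactly the branches that are live for $S_i$, and keep every complete match.

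The choice $S_i=L_i$ costs at most a constant times the work of grounding from scratch in that order. For overgrounding, $S_i$ consists of all negative literals and of the atoms derivable from $F_1\cup\dots\cup F_i$ when negation is ignored. Semi-naive evaluation in the fixed order visits every new task of this strategy. Resets, sliding windows and forgetting by predicate or by rule are other choices of $S_i$.

**Example 4.2.** Suppose that the $p$-th literal of a stored instance is not in $L_i$. A strategy may replace $\mathit{keep}$ by $\mathit{cut}(\{p\})$, followed by a split with no branches. The instance then costs nothing for as long as this literal stays outside the sets $L_i$. This is deletion by tailoring, and changing the move back is desimplification. Larger sets $U'$ let one failure dispose of many partial matches.

Moves are chosen separately at each task. The join order can therefore depend on the partial match and change over time. Splits on single variables allow variable-at-a-time search, as in Generic Join (Ngo, Ré and Rudra 2013).

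## 5 Competitive overgrounding

We first describe a *matcher* for one rule. The grounder runs one matcher for each rule of $P$.

**Search spaces.** The matcher uses only the following structure. There is a finite acyclic graph of tasks and leaves, with no branch into the root. Each move $x$ has a *bucket* of *items*, and one branch $(x,a)$ for each item $a$ of that bucket. Different moves may share a bucket, and different buckets are disjoint. Items are live or dead, and a branch is live when its item is.

For $\mathit{split}(p,V)$, the bucket is determined by $p$, $l_p\sigma$ and $V$, and its items are the assignments $\theta$. Cuts and keeps share a bucket with one item, which is always live. A ground literal affects $O(1)$ items, so their status can be maintained with counters.

Time is divided into *moments* $1,2,\dots$, and consecutive moments are grouped into *rounds*. At each moment the matcher is told which items have changed status. At moment 0 the literal set consists of all negative literals. Each bucket then has at most one live item and can be created when it is first used. We use $N$ only as a bound on the number of items of one bucket that are ever live.

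**Windows.** Each bucket has lists $W_0,\dots,W_\ell$, where $\ell=\lceil\log_2N\rceil$. Initially each list consists of a dummy header followed by the live items. At every moment, $W_j$ is updated as follows.

1. Live items that are missing from it are appended.
2. If its number of dead items then exceeds both $2^j$ and its number of live items, it is *rebuilt*: it is replaced by the header followed by the live items.

Each move has one *cursor* on each window of its bucket. The entries that a cursor has passed are *scanned*. A cursor starts before the header and returns there when its window is rebuilt.

**Links.** Each branch has two flags, *linked* and *asleep*, both initially unset. A branch is *pending* if neither flag is set. A window is *complete* for a move $x$ if the cursor of $x$ is at its end and $(x,a)$ is not pending for any item $a$ in it.

A task is *closed* if some window is complete for one of its moves. A leaf is closed if it has been reported in the current round. Other nodes are *open*. A node is *demanded* if it is the root or a linked branch leads to it.

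At each moment the matcher executes the following procedure. One iteration of the while loop is a *step at $v$*. Unspecified choices are arbitrary.

```
procedure Update
 1  if a new round begins then mark all leaves as unreported
 2  update the windows
 3  unset "asleep" on every branch whose item has become live
 4  while some demanded node v is open do
 5      if v is not the root then unlink one linked branch leading to v
 6      if v is a leaf then report v
 7      for each move x of v do
 8          advance by one entry every cursor of x that is not at the end
 9          if some window has a scanned item a with (x,a) pending then
10              choose such an a in the window of least index that has one
11              link (x,a)
12              if a is dead then set (x,a) asleep
```

Give every leaf weight 1. Give a task the weight $1+\sum_x(1+w_x)$, where $x$ ranges over its moves and $w_x$ is the largest weight of a node to which a branch of $x$ leads. Let $w$ be the weight of the root. For the moves of Definition 4.1, $w$ is bounded in terms of the rule alone.

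**Theorem 5.1** [*Matching*]. Let $K_1,\dots,K_\tau$ be any traces for the live items at moments $1,\dots,\tau$, and let $K_0=\emptyset$. Put $I=\sum_t|K_t\setminus K_{t-1}|$. Let $\Lambda$ be the sum, over all rounds, of the number of distinct leaves in the traces of that round. Let $u$ be the total number of status changes of items.

1. The matcher makes at most $9I+\Lambda$ steps at the root and runs in time $O\big((\tau+u+w(I+\Lambda))\log N\big)$.
2. Whenever its while loop ends, there is a trace for the current live items all of whose leaves have been reported in the current round.

Both statements remain true if, at some moments, the loop is abandoned between two steps; statement 2 then concerns the loops that are not abandoned.

The matcher does not know the traces $K_t$, so the bound holds for all choices of them simultaneously. With a single round we have $\Lambda\le I$, and no leaf is reported twice. This is the relevant case for a solver that retains its rules, as in lazy grounding.

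**The grounder.** The grounder maintains a set $D$ of derived atoms and processes shot $i$ in three stages.

1. Set $D=F_i$. Start a new round in the matcher of every definite rule, with literal set $D$. Saturate.
2. Set $C=D$. Start a new round in every other matcher, with literal set $D\cup\{\mathit{not}\ a\mid a\notin C\}$. Saturate.
3. Output the instances that have fired in this shot, removing the atoms of $C$ from their positive bodies.

To *saturate*, run the loop of every matcher started in this shot. An instance reported in this shot *fires* once its positive body is contained in $D$, provided none of its negated atoms is in $C$. Firing adds its head atoms to $D$. Fire instances for as long as possible. If $D$ has grown, pass the new atoms to the started matchers as a further moment of the same round, and repeat.

A matcher may report irrelevant instances. These never fire, so they create no atoms and do not reach the solver.

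**Theorem 5.2** [*Grounding*]. For every program $P$ as in Section 3 and every input sequence, the grounder outputs $TG_i$ at shot $i$ and takes total time $O(\mathrm{OPT}\log N)$. If any shots are cancelled between two steps, without rollback, the time bound still holds and every completed shot $i$ still outputs $TG_i$.

The constant grows quickly with the length of the rules, because $w$ does. The theorem and its proof also apply when the grounder and the strategies are restricted to the same subset of moves. For a fixed join order with single-literal cuts at complete matches, as in Examples 4.1 and 4.2, we have $w=O(k)$.

**Memory cap.** To bound memory, the grounder counts the work done since its data structures were last empty. When the count exceeds a suitable multiple of $M$, it discards them and starts the current shot again.

**Theorem 5.3** [*Bounded memory*]. Let $M\ge2$ be given, and suppose that the input sequence has a strategy of size at most $M$. Let $\mathrm{OPT}_M$ be the least cost of such a strategy. The restarting grounder outputs $TG_i$ at every shot $i$, uses $O(M\log M)$ memory, and takes total time $O(\mathrm{OPT}_M\log M)$.

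## 6 Comparison with classical strategies

One might hope to obtain Theorem 5.2 by adding a good forgetting policy to the scheme of Example 4.1. This is impossible, even if the policy knows the future and may reorder joins.

Call a strategy for a rule *classical* if, at each shot $i$, there is a set $S_i\supseteq L_i$ with the following property. Every task of the trace is reachable from the root within the trace. Every match task with $U\ne\emptyset$ splits on all the variables of some literal, and has exactly the branches that are live for $S_i$. The set $S_i$ is arbitrary, and the literal may be chosen separately at each task and each shot.

**Theorem 6.1** [*Separation*]. Let $P=\{r_0\}$. For every even $m\ge2$ there is a sequence of $m^2$ shots, each with $\Theta(m^2)$ facts, on which every classical strategy costs at least $m^5/2$, while the grounder of Section 5 takes time $O(m^4\log m)$.

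The input realizes the conflict of Section 2. Some facts are permanent, some return every $m$ shots, and some involve constants that occur in one shot only. Grounding from scratch takes time $O(m^3)$ per shot. Classical strategies therefore save at most a constant factor on this input.

## 7 Related work

Overgrounding and tailoring are due to Calimeri et al. (2019) and Ianni et al. (2020), and forgetting for these techniques to Calimeri et al. (2024a). That work establishes correctness and evaluates performance experimentally. In multi-shot clingo, the user controls what is grounded and when (Gebser et al. 2019). Taupe et al. (2019) compare lazy-grounding strategies, including some that accumulate atoms. We know of no earlier bound on the running time of an ASP grounder relative to offline choices of what to retain.

The closest result is by Veldhuizen (2013), building on Acar et al. (2004). He maintains leapfrog triejoin in time proportional, up to logarithmic factors, to the edit distance between consecutive evaluation traces. Those traces are determined by the current data and the chosen variable order. We instead compete with the cheapest sequence of traces, where the order may vary and outdated branches may be retained to avoid later edits. His traces can skip intervals of an ordered domain, which ours cannot, so neither result contains the other.

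Ngo et al. (2014) prove certificate-based bounds for single evaluations of joins. For dynamic joins, Abo Khamis et al. (2024, 2026) bound update times by width parameters of the query. Those are worst-case bounds over inputs, whereas Theorem 5.2 compares costs on each input sequence.

Storing partial matches goes back to Rete (Forgy 1982), and counting them is the cost measure of McAllester (2002). Demand-driven recomputation appears in lazy matching (Miranker et al. 1990) and in Adapton (Hammer et al. 2014). Our sleeping branches are a form of watched literals (Moskewicz et al. 2001). The rebuilding of windows and the restarts follow the flush-when-full idea of Karlin et al. (1988). Giving equal effort to geometrically spaced cache sizes is familiar from green paging (Agrawal et al. 2021). Doron-Arad and Naor (2024) study caches whose size is the number of induced hyperedges, with one set of cached vertices and a fixed cost per eviction.

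## 8 Conclusions

For strategies that maintain a backtracking trace per rule, knowledge of future inputs is worth at most a logarithmic factor. One online grounder achieves this bound in running time, needs no annotations, and tolerates cancellation. It extends to a memory cap with logarithmically more memory than the strategy it competes with.

The comparison is with the strategies of Definition 4.3, not with all algorithms. In particular, semi-naive evaluation that starts a separately ordered search from each new atom need not correspond to a single trace. The size of a strategy counts partial matches as well as complete rules. We have not implemented the grounder, and we do not know whether the logarithmic factor is necessary. It also remains open whether, for a solver that retains its rules, the cost of deriving the possible atoms at every shot can be avoided.

## Appendix: Proofs

Results from the main text keep their numbers. Auxiliary lemmas are lettered.

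### Proof of Proposition 3.1

We omit the index $i$. Let $\Pi=grnd(P)\cup F$, and let $R$ consist of $F$ and the relevant instances. The definite instances that derive $C$ are relevant, and every atom of $C$ is a fact of $TG\cup F$. Hence, for every $A$, all models of $\Pi^A$, $R^A$ and $(TG\cup F)^A$ contain $C$. The last two programs are satisfied by the same supersets of $C$, so $AS(R)=AS(TG\cup F)$.

It remains to show that $R^A$ and $\Pi^A$ have the same minimal models when $A\supseteq C$. Let $X$ be a model of $R^A$. Consider a rule of $\Pi^A$ whose body is contained in $X\cap T$. It comes from a rule with no negated atom in $A$, hence none in $C$. That rule belongs to $R$, so its head is contained in $T$ and meets $X$. Thus $X\cap T$ is a model of $\Pi^A$.

Every model of $R^A$ therefore contains a model of $\Pi^A$. Conversely, every model of $\Pi^A$ is a model of $R^A$, since $R\subseteq\Pi$. The minimal models coincide. ∎

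### Proof of Proposition 4.1

Associate with a task the number $|U|$ plus the number of variables in the literals $l_p\sigma$, $p\in U$. This number decreases along every split, and along every cut from a failure task. No branch leads from a failure task to a match task. Hence the graph is acyclic, and its paths have length bounded in terms of $r$. Since all tasks are reachable from the root, no branch leads to the root.

Let $\gamma$ be a ground substitution with $B(r\gamma)\subseteq L$. Walk from the root along the moves of $K$, maintaining $\sigma\subseteq\gamma$. At a split, take the branch given by the restriction of $\gamma$ to $V$. It is live because $l_p\gamma\in L$. At any other move, take the only branch. All these branches belong to $K$, so every task reached has a move in $K$. The walk must therefore end at a leaf. By safety its substitution is total, so it represents $r\gamma$. ∎

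### The matcher

Below, the contents of a window at a moment are its contents after line 2.

**Lemma A.** Fix a bucket and an interval $J$ of moments. Let $H$ be the set of items of the bucket that are live at some moment of $J$. Let $h=|H|$, and let $j\ge0$ be least with $2^j\ge h$.

1. A cursor on $W_j$ advances at most $4h+3$ times during $J$.
2. At most $3h+1$ distinct items occur in $W_0,\dots,W_j$ during $J$.

*Proof.* We have $j\le\ell$ and $2^j\le2h+1$. A window contains exactly the items that have been live at some moment since its last rebuild, including the moment of that rebuild. If it has never been rebuilt, we count from moment 0. At any moment, the windows of a bucket are therefore totally ordered by inclusion.

Let $s$ be the first moment of $J$. At most $h\le 2^j$ items are live at $s$. By the rebuilding rule, each of $W_0,\dots,W_j$ has at most $2^j$ dead items at $s$. Their union equals one of them, so it too has at most $2^j$ dead items. Every other item that occurs in these windows during $J$ belongs to $H$. This proves statement 2.

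Until its first rebuild after $s$, the window $W_j$ has at most $1+2^j+h$ entries during $J$. After such a rebuild it contains only the header and items of $H$ for the rest of $J$. It then has at most $h\le2^j$ dead items and is not rebuilt again in $J$. A cursor thus advances at most
$$(1+2^j+h)+(1+h)\le4h+3$$
times. ∎

**Lemma B.** Under the hypotheses of Theorem 5.1, every finite initial part of the run has at most $9I+\Lambda$ steps at the root.

*Proof.* We consider only steps in that initial part. A *lifetime* of a move or branch is a maximal interval of moments $t$ at which it belongs to $K_t$. There are exactly $I$ lifetimes. Call a step at moment $t$ *on-trace* if its node is a node of $K_t$. Every step at the root is on-trace.

*Classifying the steps.* Consider an on-trace step at a node $v$ at moment $t$. If $v$ is a leaf, the step has **type R**.

Otherwise, let $x$ be the move of $v$ in $K_t$, and let $J$ be the lifetime of $x$ that contains $t$. Take $h$ and $j$ from Lemma A for $J$ and the bucket of $x$. If the step advances the cursor of $x$ on $W_j$, it has **type S**.

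In the remaining case, that cursor was already at the end. Since $v$ was open, $W_j$ had an item whose branch from $x$ was pending. Neither line 5 nor the processing of other moves affects the branches of $x$. The step therefore links a branch $(x,a)$. By line 10, the item $a$ lies in one of $W_0,\dots,W_j$. The step has:

- **type X** if $(x,a)\notin K_t$;
- **type F** if $(x,a)\in K_t$ and this link is not removed during the current lifetime of $(x,a)$;
- **type P** if $(x,a)\in K_t$ and this link is removed during that lifetime.

*Following the links.* For a step of type P, call the step that removes the link its *successor*. The successor takes place at the target of $(x,a)$, at a moment when $(x,a)$ belongs to the trace. It is therefore on-trace.

A step removes at most one link, so distinct steps have distinct successors. A step at the root removes no link and is not a successor. Starting from the root steps and following successors thus gives pairwise disjoint chains. Each chain moves forward in the run and ends at a step of type R, S, X or F. It suffices to count the steps of these four types.

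*Counting.* A leaf is reported at most once per round, so there are at most $\Lambda$ steps of type R.

Now fix a move $x$ and one of its lifetimes $J$. Let $b$ be the number of lifetimes of branches of $x$ that are contained in $J$. Every item live during $J$ accounts for at least one of them, so $h\le b$. We count the steps associated with $x$ and $J$.

There are at most $4h+3$ steps of type S, by Lemma A.

After a step of type F, its branch stays linked for the rest of that branch's lifetime and cannot be chosen again in it. There are therefore at most $b$ steps of type F.

Consider a step of type X that links $(x,a)$ at moment $t$. Since $K_t$ contains all live branches of $x$, the item $a$ is dead, and line 12 sets the branch asleep. Suppose that a later step of type X in $J$ chooses the same branch, at moment $t'$. Then $a$ was live at some moment between $t$ and $t'$. At that moment $(x,a)$ belonged to the trace, so one of its lifetimes lies strictly between $t$ and $t'$. Thus, apart from the first such step for each item, the steps of type X can be charged to distinct branch lifetimes. By Lemma A, there are at most $3h+1+b$ of them.

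The total for $x$ and $J$ is at most
$$(4h+3)+b+(3h+1+b)\le 9(b+1).$$
Every lifetime of a branch is contained in exactly one lifetime of its move. The numbers $b+1$ therefore sum to $I$ over all $x$ and $J$. ∎

**Lemma C.** In any finite initial part of the run, the number of steps plus the number of iterations of line 7 is at most $w$ times the number of steps at the root.

*Proof.* Each step away from the root removes one link. Let its parent be the step that created that link. This arranges the steps in trees, one for each step at the root. A step has at most one child for each move of its node, and that child is a step at a target of the move. By induction on the acyclic graph, the subtree of a step at $v$ contributes at most the weight of $v$ to the count. ∎

**Lemma D.** The matcher can be implemented in time $O((\tau+u+s)\log N)$, where $s$ is the number of steps plus the number of iterations of line 7.

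*Proof.* Records for nodes, moves, branches, buckets and items are created on first use and found through dictionaries. Each takes $O(\log N)$ time to create.

*Windows.* A window is an array with a version number and counts of its live and dead items. A rebuild increases the version number. Each item records its position in each window, tagged with the version. A status change takes constant amortized time per window, and only buckets with a change are examined.

At a rebuild the dead items outnumber the live ones, and each has died since the previous rebuild or since moment 0. We charge the rebuild to those status changes. Maintaining the windows thus takes $O(u\log N)$ time.

*Pending branches.* For each $j$, a move $x$ stores its cursor and a doubly linked list $Q_j(x)$ of the scanned items of $W_j$ whose branch is pending. A branch stores pointers to its cells in these lists. All these data are tagged with the version of the window. Outdated data are read as an initial cursor, an empty list and an absent cell, so a rebuild need not update them.

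Lines 8–12 then take $O(\log N)$ time, and so does a change of a flag.

*Flags.* Each item lists the branches asleep on it. Each node lists the linked branches leading to it. The matcher lists the leaves reported in the current round. Unsetting a flag or a report is charged to the step that set it.

*Closed tasks.* A window can become complete for $x$ only while lines 8–12 process $x$. Indeed, only there do its cursors advance and its flags get set, and a rebuilt window has an unscanned header. After processing $x$, we mark every pair $(x,j)$ for which $W_j$ has become complete, and enter $x$ in a list attached to $W_j$.

When $W_j$ gains an entry or is rebuilt, we empty its attached list and remove the corresponding marks. We also remove the mark of $(x,j)$ when $Q_j(x)$ gains an element. These are the only ways in which completeness can be lost. Each iteration of line 7 creates $O(\log N)$ marks and list entries, and pays for their removal.

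Finally, each task counts its marks. We can therefore keep a doubly linked list of the open demanded nodes, updating it in constant time whenever a mark, link or report changes. Line 4 then takes constant time. ∎

### Proof of Theorem 5.1

Lemmas B and C bound the length of every finite initial part of the run, so no loop runs forever. Together with Lemma D they prove statement 1. None of these lemmas requires a loop to run to completion.

Suppose that a loop has ended, so that all demanded nodes are closed. For every demanded task, choose a move with a complete window. Let $K$ consist of these moves and their live branches. The root has a move in $K$.

If $(x,a)\in K$, then $a$ is live and occurs in the complete window of $x$. Hence $(x,a)$ is not pending. By lines 3 and 12, a sleeping branch has a dead item, so $(x,a)$ is linked. Its target is therefore demanded, and is either a task with a move in $K$ or a leaf reported in this round. This proves statement 2. ∎

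### Proof of Theorem 5.2

*Correctness.* Induction on the firings shows that $D\subseteq C_i$ throughout stage 1. When saturation ends, every started matcher has finished its loop for the current set $D$. By Theorem 5.1 and Proposition 4.1, every instance of a definite rule with body contained in $D$ has been reported in this round. It has therefore fired. Thus $D$ is closed under the definite rules, and $C=C_i$.

In the same way, $D\subseteq T_i$ throughout stage 2. At its end, every instance with body contained in $D\cup\{\mathit{not}\ a\mid a\notin C_i\}$ has fired. Hence $D=T_i$, the fired instances are exactly the relevant ones, and the output is $TG_i$. This argument does not assume that earlier shots were completed.

*Time.* Define the *effort* of a run as the total number of shots, facts read, moments, steps, and changes made to the literal sets of the matchers.

Firing is implemented with a counter of missing positive body atoms for each reported instance and a waiting list for each atom (Dowling and Gallier 1984). This takes constant time per report and per atom, as do producing the output and clearing these lists. At the start of a round, a matcher's previous sets $D$ and $C$ are compared with the new ones. Every atom in these sets was read or derived in the shot that produced the set, which pays for the comparison. By Lemma D, the running time is $O(\text{effort}\cdot\log N)$.

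Fix any strategy. By Proposition 4.1, every relevant instance is represented by one of its leaves, so
$$|T_i|=O(|F_i|+\mathit{leaves}_i).$$
A matcher has at most $|T_i|+1$ moments in shot $i$. Its literal set undergoes $O(|T_i|+|T_{i'}|)$ changes in that shot, where $i'$ is the last earlier shot in which it was started, if any. For a given matcher, each shot plays the role of $i'$ at most once. The numbers of moments and changes are therefore bounded by a constant times the cost of the strategy.

Every literal set given to a matcher during shot $i$ is contained in $L_i$. We may thus apply Theorem 5.1 with the strategy's trace for shot $i$ at every moment of that shot. Summed over the rules, this gives
$$I\le\sum_i\mathit{new}_i,\qquad \Lambda\le\sum_i\mathit{leaves}_i .$$
A matcher may miss a cancelled shot entirely, but omitting a trace from a sequence increases neither quantity. By Lemmas B and C, the number of steps is also bounded by a constant times the cost.

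There is consequently an integer $c$, computable from $P$, such that at every point of the run
$$\text{effort}\le c\cdot(\text{cost of any strategy for the shots begun so far}).\tag{1}$$
Choosing a strategy of cost $\mathrm{OPT}$ proves the theorem. ∎

### Proof of Theorem 5.3

An *epoch* starts with empty data structures at the beginning of a shot. It is aborted as soon as its effort reaches $2cM+1$. The next epoch then starts the current shot again.

A change of one literal makes at most one item of a given bucket live. At most $2cM+2$ items of a bucket are therefore ever live in an epoch, and we use this number in place of $N$. An epoch takes time $O(\text{effort}\cdot\log M)$, including the final clearing. In particular, it uses $O(M\log M)$ memory.

Fix a strategy of size at most $M$ and cost $\mathrm{OPT}_M$. Restrict it to shots $p,\dots,q$, counting everything at shot $p$ as new. The restriction costs at most $M+\sum_{i=p}^q\mathit{cost}_i$. If $q=p$, it costs at most $2M$, since a trace has no more leaves than branches. By (1), an epoch is never aborted in its first shot. Hence every shot is eventually completed, with output $TG_i$, and belongs to at most two epochs.

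Consider an epoch that starts at shot $p$ and is aborted in shot $q$. Put $E=\sum_{i=p}^q\mathit{cost}_i$. Inequality (1) gives
$$2cM+1\le c(M+E).$$
Thus $E>M$, and the effort of the epoch is at most $2cE$. The aborted epochs together have effort at most $4c\,\mathrm{OPT}_M$.

If the last epoch is the only one, its effort is at most $c\,\mathrm{OPT}_M$ by (1). Otherwise its effort is less than that of the preceding epoch. The total effort is $O(\mathrm{OPT}_M)$, which gives the time bound. ∎

### Proof of Theorem 6.1

*The input.* Every constant has colour 0 or 1. Take pairwise disjoint sets $\mathcal X,\mathcal Y,\mathcal Z_0,\dots,\mathcal Z_{m-1}$, each with $m$ constants of each colour. Let $\mathcal Z=\bigcup_j\mathcal Z_j$ and $\mathcal Z(i)=\mathcal Z_{i\bmod m}$. For each shot $i=1,\dots,m^2$, take two further sets $\mathcal X_i$ and $\mathcal Y_i$ of new constants, each with one constant of each colour. The set $F_i$ consists of the following atoms.

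| Atoms | Arguments | Colours |
|---|---|---|
| $e_1(x,y)$ | $(\mathcal X\times\mathcal Y)\cup(\mathcal X_i\times\mathcal Y)\cup(\mathcal X\times\mathcal Y_i)$ | equal |
| $e_2(y,z)$ | $(\mathcal Y\times\mathcal Z(i))\cup(\mathcal Y_i\times\mathcal Z)$ | equal |
| $e_3(x,z)$ | $(\mathcal X\times\mathcal Z(i))\cup(\mathcal X_i\times\mathcal Z)$ | different |

We have $|F_i|=\Theta(m^2)$ and $T_i=F_i$, and we may take $N=O(m^4)$. If two atoms in the body of an instance of $r_0$ satisfy their colour conditions, the third does not.

*A cheap strategy.* All splits are on whole literals. The root splits on $e_1$ and has exactly its live branches. The task reached through $e_1(x,y)$ proceeds as follows.

- If $x\in\mathcal X$ and $y\in\mathcal Y$, it splits on $e_2$ and permanently has all $m^2$ branches $z\in\mathcal Z$ of the colour of $y$.
- If $x\in\mathcal X_i$, it splits on $e_2$ and has only its $m$ live branches.
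- If $y\in\mathcal Y_i$, it splits on $e_3$ and has only its $m$ live branches.

Each resulting task splits on the remaining ground literal. By the colour conditions, it needs no branch. There are no leaves. The first shot costs $O(m^4)$ and each later shot costs $O(m^2)$. Hence $\mathrm{OPT}=O(m^4)$, and Theorem 5.2 gives the upper bound.

*Classical strategies.* Fix a classical strategy with sets $S_i$. Call a match task reached after two splits a *pair*. It binds all three variables and determines the two atoms that have been matched.

An atom is *regular* if it belongs to some $F_j$ and has its arguments in $\mathcal X\cup\mathcal Y\cup\mathcal Z$. A pair is regular if both its atoms are. A pair is *fresh for $i$* if one of its constants is in $\mathcal X_i\cup\mathcal Y_i$ and the other two are in $\mathcal X\cup\mathcal Y\cup\mathcal Z$. In the trace of shot $i$, let $\rho_i$ be the number of regular pairs and $\varphi_i$ the number of pairs fresh for $i$. We claim that
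$$\rho_i\le m\,\varphi_i.\tag{2}$$

Suppose that the root splits on $e_1$. Let $\alpha$ and $\beta$ be the numbers of regular $e_2$-atoms and regular $e_3$-atoms in $S_i$. Each of these joins with $m$ regular $e_1$-atoms, so $\rho_i\le m(\alpha+\beta)$.

For $y\in\mathcal Y$, consider the task reached through $e_1(x,y)$, where $x\in\mathcal X_i$ has the colour of $y$. If it splits on $e_2$, it has a fresh pair for every regular atom $e_2(y,z)\in S_i$. If it splits on $e_3$, it has at least $m^2$ fresh pairs, and there are only $m^2$ regular atoms $e_2(y,z)$ in all. Summing over $y$ gives at least $\alpha$ fresh pairs. Symmetrically, the tasks reached through $e_1(x,y)$ with $y\in\mathcal Y_i$ give at least $\beta$ further fresh pairs. This proves (2) in this case.

Suppose that the root splits on $e_2$. Every regular pair lies below the task of a regular atom $e_2(y,z)\in S_i$. Each such task has at most $m$ regular pairs below it. It also has at least one fresh pair, whichever literal it splits on, because $F_i$ contains atoms $e_1(x,y)$ and $e_3(x',z)$ with $x,x'\in\mathcal X_i$. This gives (2). The case of $e_3$ is symmetric, using $\mathcal Y_i$.

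Next, $F_i$ contains $2m^2$ regular atoms of each predicate. Each joins with $m$ regular atoms in $F_i$ of either other predicate. Whatever the splits, the trace of shot $i$ therefore contains at least $2m^3$ regular pairs whose value of $Z$ lies in $\mathcal Z(i)$. The traces of any $m$ consecutive shots thus contain at least $2m^4$ distinct regular pairs.

Divide the shots into $m/2$ blocks of $2m$ consecutive shots. For each block, one of two cases holds.

- We have $\rho_i\ge m^4$ for each of its first $m$ shots. By (2), the numbers $\varphi_i$ for those shots sum to at least $m^4$.
- We have $\rho_i<m^4$ for one of its first $m$ shots. Then more than $m^4$ regular pairs are added during shots $i+1,\dots,i+m$, all of which lie in the block.

Pairs that are fresh for different shots are distinct, and none is regular. Every addition of a pair adds a move and costs at least one. The blocks therefore account for disjoint contributions of at least $m^4$ each, and the strategy costs at least $m^5/2$. ∎
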